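\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\mb}{\mathbf}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bphi}{\bm{\phi}}

\begin{document}
\title{Minimax Signal Detection under Noise Uncertainty: The Exact High-Dimensional ROC and the Suboptimality of Whitened Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals in colored noise are commonly detected from the eigenvalues of a sample covariance matrix whitened by noise-only data. This paper finds the best worst-case performance of \textit{any} detector when the noise covariance is unknown and its power changes by an unknown factor between training and sensing. The data are complex Gaussian, the signal has rank one, and the numbers of sensors, training snapshots and sensing snapshots $(m,n,p)$ grow proportionally with $\lim m/(n+p)<1$. We give the limiting minimax receiver operating characteristic (ROC) explicitly. It is approached arbitrarily closely by a Cholesky-based detector, tuned to the design SNR, that has an exactly constant false-alarm rate (CFAR). Whitened eigenvalues are asymptotically minimax when the power factor is known. When it is unknown, they are strictly suboptimal at every positive SNR below the threshold for reliable detection. The same minimax ROC holds when each snapshot has its own unknown noise power, provided that the signal-to-noise energy is not concentrated in a few snapshots.
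\end{abstract}

\begin{IEEEkeywords}
Minimax detection, noise uncertainty, whitening, standard condition number, CFAR, random matrix theory.
\end{IEEEkeywords}

\section{Introduction}
Radar and spectrum-sensing receivers learn their noise covariance during a silent period. Interference or jamming can then change the noise level before sensing begins. A standard model for this situation multiplies the sensing covariance by an unknown factor $\mu$~\cite{kraut}.

The usual receiver whitens the sensing covariance with the training covariance and examines the eigenvalues~\cite{chamain,ns}. Udupitiya \textit{et al.}~\cite{source} proposed the ratio of the extreme eigenvalues, the standard condition number (SCN), as a detector that is CFAR in both the covariance and $\mu$, and studied its finite-sample distribution. The SCN has since been applied to integrated sensing and communication~\cite{obando}. These works evaluate one robust detector. They leave open how much detection probability robustness must cost, and which detector pays the least.

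The closest optimality results concern eigenvalue tests. For known $\mu$, Nadakuditi and Silverstein~\cite{ns} found the SNR at which the largest whitened eigenvalue separates from the noise, and posed the case of a singular training covariance as an open problem. Johnstone and Onatski~\cite{jo} obtained the power envelope of the whitened eigenvalues, for real data and known $\mu$. Onatski, Moreira and Hallin~\cite{omh} treated white noise of unknown variance. Shrinkage methods for related problems go beyond whitening under conditions on the noise spectrum~\cite{rmh}. None of these results bounds all detectors over all covariances. Restricting attention to whitened eigenvalues amounts to imposing invariance under the general linear group, and Stein's examples show that this can destroy minimaxity~\cite{js,lr}.

This paper solves the unrestricted minimax problem for the rank-one Gaussian model of~\cite{source} in the proportional high-dimensional limit. The contributions are as follows:
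(i) we construct an exactly CFAR detector from the Cholesky factorization of the pooled data (Sec.~III);
(ii) we find the limiting minimax ROC and show that this detector approaches it, including when the training covariance is singular (Theorems~\ref{th:ach} and~\ref{th:main});
(iii) we show that, below the detection threshold, whitened eigenvalues are minimax for known $\mu$ and strictly suboptimal for unknown $\mu$ (Theorem~\ref{th:main} and Corollary~2.1); and
(iv) we show that a separate unknown power in every snapshot costs nothing further, under a mild spreading condition on the signal (Theorem~\ref{th:ns}).

The proofs draw on several existing ideas. Reduction by the triangular group with a nonuniform prior on the signal goes back to Stein and to Giri and Kiefer~\cite{js,gk}. Identifying a likelihood ratio from its second moment and cycle statistics follows~\cite{janson,bm}. The snapshot normalization is Tyler's~\cite{tyler}, whose high-dimensional spectrum was studied in~\cite{zcs}.

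\section{System Model and Signal Model}
A receiver with $m\ge2$ sensors collects $N=n+p$ snapshots. The noise vectors $\mb n[1],\dots,\mb n[N]\sim\mathcal{CN}_m(\mb0,\bSig)$ are independent, and $\bSig\succ0$ is arbitrary and unknown.

\subsubsection{Training Phase}
The columns of $\mb X\in\mathbb C^{m\times n}$ are $\mb x[\ell]=\mb n[\ell]$.

\subsubsection{Ideal and Disturbed Sensing Phases}
The columns of $\mb Y\in\mathbb C^{m\times p}$ are
\begin{equation}\label{eq:model}
\mb y[k]=\begin{cases}\sqrt\mu\,\mb n[n+k],&\mathcal H_0,\\ \sqrt\rho\,\mb h s[k]+\sqrt\mu\,\mb n[n+k],&\mathcal H_1,\end{cases}
\end{equation}
where $\mb h$ is unknown and the symbols $s[k]\sim\mathcal{CN}(0,1)$ are independent of each other and of the noise. In the \emph{ideal} case $\mu=1$ is known. In the \emph{disturbed} case $\mu>0$ is unknown. The effective SNR is $\gamma_e=\rho\,\mb h^\dagger\bSig^{-1}\mb h/\mu$. We write $\mb Z=[\mb X,\mb Y]$.

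\subsubsection{Whitening}
A detector is a measurable rejection probability $\psi(\mb Z)\in[0,1]$. It is \emph{affine invariant} if $\psi(\mb B\mb Z)=\psi(\mb Z)$ for every invertible $\mb B$. For $n\ge m$, this class contains every function of the eigenvalues of $\widehat{\bm\Psi}=(\mb X\mb X^\dagger/n)^{-1}(\mb Y\mb Y^\dagger/p)$, and in particular the SCN.

\subsubsection{Minimax Criterion}
Fix a false-alarm level $\alpha\in(0,1)$ and a design SNR $\gamma>0$. Define
\begin{equation}\label{eq:minimax}
P_\star=\sup_\psi\ \inf_{\bSig,\mu,\mb h:\ \gamma_e\ge\gamma}P_{\rm D}(\psi),
\end{equation}
where the supremum is over all detectors with $P_{\rm F}\le\alpha$ for every $(\bSig,\mu)$. Let $P_{\rm W}$ be the same quantity restricted to affine-invariant detectors. Let $P_{\rm I}$ be the unrestricted quantity in the ideal case.

All limits are taken as $N\to\infty$ with
\begin{equation}\label{eq:regime}
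a=p/N,\qquad b=n/N,\qquad c=m/N\qquad\text{converging to limits in }(0,1).
\end{equation}
The limits are denoted by the same letters. Neither $n\ge m$ nor $p\ge m$ is required. The results depend on two parameters,
\begin{equation}\label{eq:delta}
\delta=\frac{\gamma}{1+a\gamma}\sqrt{\frac{ab(1-c)}{c}},\qquad
\vartheta=\arctan\frac{c}{\sqrt{3(1-c)}}.
\end{equation}
The Gaussian tail function is $\Q$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

\section{Cholesky Detector}
Let $\mb X_j,\mb Y_j,\mb Z_j$ contain the first $j$ rows of $\mb X,\mb Y,\mb Z$. The projections $\bPi_j=\mb Z_j^\dagger(\mb Z_j\mb Z_j^\dagger)^{-1}\mb Z_j$, with $\bPi_0=\mb0$, all come from one Cholesky factorization of $\mb Z\mb Z^\dagger$. With $\mb P_0=\operatorname{diag}(\mb0_n,\mb I_p)$ and $\varsigma^2=m(m^2-1)/(3N)$, set
\begin{equation}
\mb A=\frac{\mb P_0-a\mb I}{\sqrt{ab}},\qquad
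\mb F_1=\frac{\bPi_m-c\mb I}{\sqrt{c(1-c)}},\qquad
\mb F_2=\frac1\varsigma\sum_{j=1}^m(m+1-2j)(\bPi_j-\bPi_{j-1}).
\end{equation}
These matrices are traceless, their squares have trace $N$, and $\tr\mb F_1\mb F_2=0$. The matrix $\mb F_1$ is affine invariant, while $\mb F_2$ is not. For $\mb f\in\mathbb R^2$, define
\[
\mb F(\mb f)=f_1\mb F_1+f_2\mb F_2,\qquad C_k(\mb f)=\tr\big[(\mb A\mb F(\mb f))^k\big].
\]

Fix an even degree $K\ge2$, and let $\varepsilon_K$ attain
\begin{equation}\label{eq:dK}
d_K^2=\min_{\varepsilon\in\mathbb R}\Big\{(\delta\sin\vartheta-\varepsilon\cos\vartheta)^2+\sum_{k=2}^K\frac{(\delta^2+\varepsilon^2)^k}{k}\Big\}.
\end{equation}
The detector first estimates the mismatch by the minimizer $\hat\mu$ of
\begin{equation}\label{eq:J}
J(\mu)=pm\ln\mu+\sum_{j=1}^m\omega_j\ln\det\big(\mb X_j\mb X_j^\dagger+\mu^{-1}\mb Y_j\mb Y_j^\dagger\big),
\end{equation}
where $\omega_j=2$ for $j<m$ and $\omega_m=N-m+1$. It then rejects for large values of
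\begin{equation}\label{eq:T}
T_K=\sum_{k=1}^K\frac1k\,C_k\big((\delta,\varepsilon_K)\big),\quad\text{computed from }[\mb X,\mb Y/\sqrt{\hat\mu}].
\end{equation}

For time-varying noise power we add Tyler's normalization. Let $\widehat{\mb E}$ minimize
\[
\Omega(\mb E)=\ln\det(\mb Ze^{\mb E}\mb Z^\dagger)-c\tr\mb E
\]
over real traceless diagonal matrices, and put $T_K^\sharp(\mb Z)=T_K(\mb Ze^{\widehat{\mb E}/2})$.

\begin{lemma}[CFAR Invariance]\label{lem:cfar}
For $m<N$, both statistics are almost surely well defined. Both are unchanged by $\mb Z\mapsto\mb L\mb Z$ with $\mb L$ invertible and lower triangular, and by positive scaling of $\mb Y$. The statistic $T_K^\sharp$ is also unchanged by separate positive scalings of the $N$ snapshots. Hence their null laws do not depend on $(\bSig,\mu)$.
\end{lemma}
\begin{IEEEproof}
Almost surely all minors of $\mb Z$ are nonzero. By Cauchy--Binet, the $j$th determinant in \eqref{eq:J} is a polynomial in $1/\mu$ with positive coefficients in the degrees from $(j-n)_+<aj$ to $\min(j,p)>aj$. Since $\sum_j\omega_jaj=pm$, the function $J$ is strictly convex and coercive in $\ln\mu$. The same expansion shows that $\Omega$ is strictly convex and coercive on traceless diagonal matrices. Multiplication by $\mb L$ fixes every $\bPi_j$ and adds constants to $J$ and $\Omega$. The stated scalings are absorbed by the minimizers, up to a common scalar that does not affect $\bPi_j$. Finally, take $\mb L$ to be the inverse Cholesky factor of $\bSig$.
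\end{IEEEproof}

Each statistic is compared with its null $(1-\alpha)$-quantile, with randomization at a tie. Thus $P_{\rm F}=\alpha$ at every sample size.

\section{Minimax Detection Performance}
\begin{theorem}\label{th:ach}
Under \eqref{eq:model} and \eqref{eq:regime}, for every fixed even $K\ge2$,
\begin{equation}\label{eq:ach}
\liminf_{N\to\infty}\ \inf_{\bSig,\mu,\mb h:\ \gamma_e\ge\gamma}P_{\rm D}(T_K)\ \ge\ \Q\big(\Q^{-1}(\alpha)-d_K\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The main result shows that, as $K\to\infty$, no detector improves on this bound.

\begin{theorem}\label{th:main}
Assume \eqref{eq:model} and \eqref{eq:regime}. If $\delta<1$, then $P_{\rm I}$, $P_\star$ and $P_{\rm W}$ converge to $\Q(\Q^{-1}(\alpha)-d)$, with $d\ge0$ given respectively by
\begin{align}
d_{\rm I}^2&=-\ln(1-\delta^2),\\
d_\star^2&=\min_{\varepsilon^2<1-\delta^2}\big\{-\ln(1-\delta^2-\varepsilon^2)-(\delta\cos\vartheta+\varepsilon\sin\vartheta)^2\big\},\label{eq:dstar}\\
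d_{\rm W}^2&=-\ln(1-\delta^2)-\delta^2.
\end{align}
Moreover, $d_K\uparrow d_\star$. If $\delta\ge1$, all three probabilities tend to one and $d_K\to\infty$. In the ideal case, affine-invariant detectors attain the limit. The limits are unchanged if $\gamma_e\ge\gamma$ is replaced by $\gamma_e=\gamma$ in \eqref{eq:minimax}.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The expression $d_{\rm I}$ is the complex counterpart of the eigenvalue envelope in~\cite{jo}, and $d_{\rm W}$ has the form found for white noise in~\cite{omh}. The minimax value $d_\star$ lies strictly between them.

\textit{Corollary 2.1:} For $0<\delta<1$, we have $d_{\rm W}<d_\star<d_{\rm I}$. As $\gamma\to0$,
\[
d_{\rm W}\sim\delta^2/\sqrt2,\qquad d_\star\sim\delta^2\sec^2\vartheta/\sqrt2 .
\]
In this limit, the best affine-invariant detector needs $\sec\vartheta$ times the SNR of the minimax detector. This factor is unbounded as $c\to1$.
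\begin{IEEEproof}
The objective in \eqref{eq:dstar} equals that in \eqref{eq:dK} with $K=\infty$. Its series is at least $d_{\rm W}^2$, with equality only at $\varepsilon=0$, where the square is positive. Its value at $\varepsilon=0$ is $d_{\rm I}^2-\delta^2\cos^2\vartheta$. For small $\delta$, the choice $\varepsilon=\delta\tan\vartheta$ gives the value $O(\delta^4)$. The minimizer is therefore $\delta\tan\vartheta+O(\delta^2)$, which yields the expansion.
\end{IEEEproof}

\textit{Corollary 2.2:} If $\lim n/m<1$, the limits of $P_{\rm I}$ and $P_\star$ are bounded away from one, uniformly in $\gamma$.
\begin{IEEEproof}
Here $b<c$, so $\delta^2\le b(1-c)/(ac)<1$ for every $\gamma$.
\end{IEEEproof}

\begin{remark}[Comparison with the SCN]
If an affine-invariant detector is also unchanged by scaling $\mb Y$, its detection probability depends only on $\gamma_e$. This applies to the SCN. For $0<\delta<1$ and a sufficiently large fixed $K$, the detector $T_K$ therefore asymptotically outperforms it at \emph{every} $(\bSig,\mu,\mb h)$ with $\gamma_e=\gamma$.
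\end{remark}

\begin{remark}[What Whitening Discards]
By Lemma~\ref{lem:scale}, under $\mathcal H_0$ the variable $\sqrt{np}\ln(\hat\mu/\mu)$ is asymptotically centered normal with variance $[c(1-c)+c^3/3]^{-1}$. The ordinary maximum-likelihood estimate is the affine-invariant one used in Appendix B, and its asymptotic variance is $[c(1-c)]^{-1}$. Its relative efficiency is thus $\cos^2\vartheta$. Imitating a power change in both $\mb F_1$ and $\mb F_2$ makes a signal more visible to $C_2,C_3,\dots$. The minimization in \eqref{eq:dstar} balances these two effects.
\end{remark}

\begin{remark}[Amount of Uncertainty]
The converse uses only values $1\le\mu\le1+O(1/N)$. An uncertainty of that size already causes the full loss from $d_{\rm I}$ to $d_\star$.
\end{remark}

We finally allow the noise in snapshot $i$ to be $\sqrt{\mu_i}\,\mb n[i]$, with arbitrary unknown $\mu_1,\dots,\mu_N>0$. Let $\gamma_k=\rho\,\mb h^\dagger\bSig^{-1}\mb h/\mu_{n+k}$ be the SNR of sensing snapshot $k$.

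\begin{theorem}\label{th:ns}
In this non-stationary model, $T_K^\sharp$ has $P_{\rm F}=\alpha$ for all $\bSig,\mu_1,\dots,\mu_N$. Under \eqref{eq:regime}, it satisfies \eqref{eq:ach} with the infimum taken over all alternatives for which
\begin{equation}\label{eq:spread}
\frac1p\sum_{k=1}^p\gamma_k\ge\gamma,\qquad \max_k\gamma_k\le N^{-1/2}\sum_{k=1}^p\gamma_k .
\end{equation}
The minimax detection probability over these alternatives has the same limit as $P_\star$.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Numerical Results}
Table~\ref{tab} evaluates the limiting formulas; it is not a simulation. It takes $n=m$ and chooses $\gamma$ so that $\delta=1/2$. The last column is the low-SNR loss of Corollary~2.1. In the range $n,p\ge m$ considered in~\cite{source}, this loss is below $0.34$\,dB for the \emph{best} eigenvalue detector. For short sensing windows it is much larger, and the Cholesky detector recovers most of the gap between $d_{\rm W}^2$ and $d_{\rm I}^2$ in the last row.

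\begin{table}[h]
\centering
\caption{Limiting squared deflections for $n=m$.}\label{tab}
\begin{tabular}{cc|ccc|c}
$p/m$&$\gamma$&$d_{\rm W}^2$&$d_\star^2$&$d_{\rm I}^2$&$10\log_{10}\sec\vartheta$\\\hline
$1$&$2$&$0.038$&$0.048$&$0.288$&$0.3$\,dB\\
$1/9$&$10$&$0.038$&$0.149$&$0.288$&$2.8$\,dB\\
$1/99$&$100$&$0.038$&$0.262$&$0.288$&$7.6$\,dB
\end{tabular}
\end{table}

\section{Conclusion}
We have determined the high-dimensional minimax ROC for a rank-one Gaussian signal in Gaussian noise with unknown covariance and an unknown power mismatch. Below the detection threshold, part of the loss suffered by eigenvalue detectors is unavoidable, and the rest is caused by affine invariance. An exactly CFAR Cholesky detector removes the second part as its degree grows. Its normalized version does so under time-varying noise power as well, subject to \eqref{eq:spread}. Finite-sample minimax detectors and signals of higher rank are not treated here.

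\section*{Appendix A (Proof of Theorem~\ref{th:ach})}
\subsection*{1) Normalization and Coupling}
By Lemma~\ref{lem:cfar}, we may take $\bSig=\mb I$ and $\mu=1$. Then
\begin{equation}\label{eq:normal}
\mb Z=\mb G+\mb v\mb s^\dagger,
\end{equation}
where $\mb G$ is standard complex Gaussian, $\|\mb v\|^2=\gamma_e$, and $\mb s\ne\mb0$ lies in the range of $\mb P_0$. The lemmas below allow \emph{any} sequence of such pairs $(\mb v,\mb s)$ independent of $\mb G$. This gives the uniformity in \eqref{eq:ach}.

Draw $\mb U$ uniformly from the unitary matrices whose first $j$ columns span the range of $\bPi_j$ for each $j\le m$. Then $\mb U^\dagger\bPi_j\mb U$ and $\mb D(\mb f)=\mb U^\dagger\mb F(\mb f)\mb U$ are deterministic and diagonal. Put
\[
\mb P=\mb U^\dagger\mb P_0\mb U,\qquad \hat{\mb s}=\mb s/\|\mb s\|,\qquad \bxi=\mb U^\dagger\hat{\mb s}.
\]
Under $\mathcal H_0$, the matrix $\mb U$ is Haar distributed. Under \eqref{eq:normal}, given $(\mb v,\mb s)$, the law of $\mb Z$ is invariant under right multiplication by unitaries fixing $\hat{\mb s}$. So, given also $\bxi$, the matrix $\mb U$ is uniform subject to $\mb U\bxi=\hat{\mb s}$. In particular,
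\begin{equation}\label{eq:planted}
\text{given $\bxi$, the range of $\mb P$ is a uniform $p$-dimensional subspace containing $\bxi$.}
\end{equation}

Let $\bxi_0$ be an independent uniform unit vector. Choose a unitary $\mb O=\mb O(\bxi,\bxi_0)$ that maps $\bxi_0$ to $\bxi$ and fixes $\{\bxi,\bxi_0\}^\perp$. Then
\begin{equation}\label{eq:couple}
\mb U^0=\mb U\mb O\ \text{ is Haar distributed, and }\ \|\mb U-\mb U^0\|_*\le4.
\end{equation}

Call a matrix a \emph{word} if it is a linear combination of products of $O(1)$ factors from $\{\mb A,\bPi_1,\dots,\bPi_m\}$, with deterministic coefficients of total modulus $O(1)$. Both $\mb F_1$ and $\mb F_2$ are words. A word has bounded operator norm and is $O(1)$-Lipschitz in $\mb U$ for both $\|\cdot\|_F$ and $\|\cdot\|_*$. Thus its trace changes by $O(1)$ under \eqref{eq:couple}.

For real diagonal $\mb E$, let $W[\mb E]$ denote a statistic $W$ computed from $\mb Ze^{\mb E/2}$, and let $\partial_{\mb E}$ be the corresponding directional derivative. With $\bPi_j^\perp=\mb I-\bPi_j$,
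\begin{equation}\label{eq:dPi}
\partial_{\mb E}\bPi_j=\tfrac12\big(\bPi_j^\perp\mb E\bPi_j+\bPi_j\mb E\bPi_j^\perp\big).
\end{equation}
Each derivative inserts one factor $\mb E$. If $W$ is the trace of a word, then at every data point
\begin{equation}\label{eq:der}
|\partial_{\mb E}\partial_{\mb E'}W|\le C\|\mb E\|_F\|\mb E'\|_F,\qquad
|\partial_{\mb E}\partial_{\mb E'}\partial_{\mb E''}W|\le C\|\mb E\|_F\|\mb E'\|_F\|\mb E''\|.
\end{equation}

\subsection*{2) Three Facts about Haar Unitaries}
\emph{(F1) Concentration}~\cite[Ch.~5]{meckes}. In the Frobenius metric, $\Var\varphi(\mb U)\le CN^{-1}\E\|\nabla\varphi\|^2$. An $L$-Lipschitz real function deviates from its mean by more than $t$ with probability at most $2e^{-Nt^2/(CL^2)}$. In particular, the trace of a word has variance $O(1)$.

\emph{(F2) Weingarten expansion}~\cite{mss},~\cite[Lecture~23]{nica}. For fixed $k$ and deterministic matrices $\mb B_0,\dots,\mb B_k$ of bounded norm,
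\[
\E\tr\prod_{i=1}^k(\mb U^\dagger\mb B_0\mb U\,\mb B_i)
=N\sum_{\pi\in NC(k)}\kappa_\pi(\mb B_0)\,\overline{\tr}_{\pi^c}(\mb B_1,\dots,\mb B_k)+O(\|\mb B_k\|_*/N^2).
\]
Here $NC(k)$ is the set of noncrossing partitions, $\kappa_\pi$ is a product of free cumulants, and $\overline{\tr}_{\pi^c}$ is the product of normalized traces over the Kreweras complement. The error has this form because corrections have relative order $N^{-2}$, and the normalized trace containing $\mb B_k$ is $O(\|\mb B_k\|_*/N)$. A singleton of $\pi$ contributes the factor $N^{-1}\tr\mb B_0$. Joining the cyclic neighbors $i,i+1$ contributes the factor $N^{-1}\tr\mb B_i$.

\emph{(F3) Second-order freeness}~\cite[Def.~2.5 and Sec.~3]{mss}. Two deterministic families with limiting distributions are asymptotically free of second order once one is conjugated by a Haar unitary. Applied to $\mb A$ and the matrices $\mb D(\mb f)$, this says that under $\mathcal H_0$ any finite set of the $C_k(\mb f)$ is asymptotically jointly Gaussian, with
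\[
\operatorname{Cov}\big(C_k(\mb f),C_l(\mb f')\big)\to\mathbf 1_{k=l}\,k\,(\mb f\cdot\mb f')^k .
\]
The means are $O(1/N)$ by (F2), since every noncrossing partition has an interval block.

\subsection*{3) Effect of the Signal}
\begin{lemma}\label{lem:shift}
Let $\mb g=\sqrt{b/a}\,(\hat{\mb s}^\dagger\mb F_1\hat{\mb s},\ \hat{\mb s}^\dagger\mb F_2\hat{\mb s})$. Under \eqref{eq:normal}, on a suitable probability space,
\[
C_k(\mb f)=C_k'(\mb f)+(\mb f\cdot\mb g)^k+o_P(1),
\]
where the $C'_k(\mb f)$ have the joint limit in (F3). If $\|\mb v\|^2\|\mb s\|^2\ge(1-o_P(1))p\gamma$, then $g_1\ge\delta-o_P(1)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:planted}, we can write $\mb P=\mb P'+\mb r\mb r^\dagger$. Here $\mb P'$ is a Haar projection of rank $p-1$ independent of $\bxi$, and $\mb r$ is the unit vector along $(\mb I-\mb P')\bxi$. Put $\mb A'=(\mb P'-a\mb I)/\sqrt{ab}$, $\mb D=\mb D(\mb f)$ and $C_k'=\tr(\mb A'\mb D)^k$.

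For bounded deterministic vectors $\mb u,\mb u'$ and fixed $l\ge0$, we have, uniformly,
\[
\mb u^\dagger\mb A'(\mb D\mb A')^l\mb u'=o_P(1).
\]
Indeed, apply (F2) with last matrix $\mb u'\mb u^\dagger$. An interval block of $\pi$ contributes either $N^{-1}\tr\mb A'=O(1/N)$ or $N^{-1}\tr\mb D=0$, so the mean is $O(1/N)$. The variance is $O(1/N)$ by (F1).

Since $\mb r=(\sqrt b\,\mb I-\sqrt a\,\mb A')\bxi+o_P(1)$, it follows that
\[
\mb r^\dagger\mb D(\mb A'\mb D)^l\mb r=\mathbf 1_{l=0}\,b\,\bxi^\dagger\mb D\bxi+o_P(1).
\]
Expand $\tr[(\mb A'+\mb r\mb r^\dagger/\sqrt{ab})\mb D]^k$. Apart from $C_k'$, only the term with $k$ rank-one factors survives, and it equals $(\mb f\cdot\mb g)^k+o_P(1)$. When $\mb v=\mb0$, the vector $\bxi$ is uniform and $\mb g=o_P(1)$. This identifies the limit law of the $C'_k$.

For the last claim, rotate the sensors so that only row $m$ contains the signal. This leaves $\bPi_m$ unchanged. With $R_j=\|\bPi_j^\perp\hat{\mb s}\|^2$, we have $R_{m-1}\to1-c$ in probability and
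\[
R_{m-1}/R_m=1+\big|\,\|\mb v\|\|\mb s\|\sqrt{R_{m-1}}+\zeta\,\big|^2/\Gamma,
\]
where $\zeta\sim\mathcal{CN}(0,1)$ and $\Gamma\sim\mathrm{Gamma}(N-m)$. Thus $R_m\le(1-c)/(1+a\gamma)+o_P(1)$. Substitute this in $g_1=\sqrt{b/a}\,(1-c-R_m)/\sqrt{c(1-c)}$.
\end{IEEEproof}

\subsection*{4) Effect of Estimating $\mu$}
Direct summation gives
\[
\frac1N\sum_j\omega_j\bPi_j-c\mb I=\mb F(\bphi),\qquad \bphi=\big(\sqrt{c(1-c)},\ \varsigma/N\big).
\]
Hence $|\bphi|^2\to c(1-c)+c^3/3$ and $\bphi/|\bphi|\to\mb e=(\cos\vartheta,\sin\vartheta)$. Put $S=C_1(\bphi)$ and $\mu=e^{t/\sqrt{ab}}$. Differentiating \eqref{eq:J} gives
\begin{equation}\label{eq:score}
dJ/dt=-N\,S[-t\mb A].
\end{equation}
For $\mb f=(\delta,\varepsilon_K)$, define the following statistic of the unscaled data:
\[
T^\circ=\sum_{k=1}^K\frac{C_k(\mb f)}k-\frac{\mb f\cdot\bphi}{|\bphi|^2}\,S .
\]
With $\hat t=\sqrt{ab}\ln\hat\mu$, we have $S[-\hat t\mb A]=0$, and so $T_K=T^\circ[-\hat t\mb A]$.

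\begin{lemma}\label{lem:scale}
Under $\mathcal H_0$, for bounded $\mb f'$,
\begin{equation}\label{eq:meander}
\E\,\partial_{\mb A}C_k(\mb f')=\mathbf 1_{k=1}\,N\,\mb f'\cdot\bphi+O(1/N).
\end{equation}
Under both hypotheses,
\[
\partial_{\mb A}S=N|\bphi|^2+O_P(1),\qquad N\hat t=S/|\bphi|^2+o_P(1),\qquad T_K=T^\circ+o_P(1).
\]
\end{lemma}
\begin{IEEEproof}
Write $\mb F=\mb F(\mb f')$ as a combination of $\mb I$ and the $\bPi_j$, and use \eqref{eq:dPi}. The resulting terms are $\tr[\mb A\bPi_j^\perp\mb A\bPi_j(\mb A\mb F)^{k-1}]$ and the same expression with the two projections exchanged.

For $k=1$, (F2) gives the mean $j(1-j/N)+O(1/N)$. Since $j(1-j/N)=\tr\bPi_j\mb F(\bphi)$, summation proves \eqref{eq:meander}.

For $k\ge2$, every leading term in (F2) vanishes. The one-block partition joins two neighbors around a traceless $\mb F$. Any other noncrossing partition has at least two blocks that are cyclic intervals. One of them omits the second $\mb A$, so it is a singleton or joins two neighbors around an $\mb F$. This proves \eqref{eq:meander}.

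By (F1) and \eqref{eq:couple}, each of $S$, $\partial_{\mb A}S-N|\bphi|^2$ and $\partial_{\mb A}T^\circ$ is $O_P(1)$ under both hypotheses. Second derivatives along $\mb A$ are $O(N)$ by \eqref{eq:der}. Taylor's formula gives the remaining claims.
\end{IEEEproof}

\subsection*{5) The Worst Case}
Let $\Lambda_K(u)=\sum_{k=1}^Ku^k/k$ and
\[
\mathcal M(\mb g)=\Lambda_K(\mb f\cdot\mb g)-(\mb f\cdot\mb e)(\mb g\cdot\mb e).
\]
Then $\mathcal M(\mb f)=d_K^2>0$. By (F3), $T^\circ\Rightarrow\mathcal N(0,d_K^2)$ under $\mathcal H_0$. The threshold of $T_K$ therefore tends to $d_K\Q^{-1}(\alpha)$. Under $\mathcal H_1$, Lemma~\ref{lem:shift} gives $T^\circ-\mathcal M(\mb g)\Rightarrow\mathcal N(0,d_K^2)$.

The function $\Lambda_K$ is convex on $\mathbb R$. This is clear for $u\ge0$. For $u<0$ and even $K$,
\[
\Lambda_K''(u)=\frac{1-Ku^{K-1}+(K-1)u^K}{(1-u)^2}>0.
\]
So $\mathcal M$ is convex, with $\nabla\mathcal M(\mb f)=\Lambda_K'(|\mb f|^2)\mb f-(\mb f\cdot\mb e)\mb e$. The second component of this gradient vanishes by the stationarity of $\varepsilon_K$ in \eqref{eq:dK}. Its inner product with $\mb f$ is nonnegative because $\Lambda_K'(|\mb f|^2)\ge1$. Its first component $\kappa$ is therefore nonnegative, and
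\[
\mathcal M(\mb g)\ge d_K^2+\kappa(g_1-\delta)\ge d_K^2-o_P(1).
\]
Together with Lemma~\ref{lem:scale}, this proves \eqref{eq:ach}.\hfill$\blacksquare$

\section*{Appendix B (Proof of Theorem~\ref{th:main})}
\subsection*{1) Lower Bounds}
The objectives in \eqref{eq:dK} increase with $K$. Their minimizers, including the one for $K=\infty$, lie in the compact interval $[0,\delta\tan\vartheta]$. Hence $d_K\uparrow d_\star$ for $\delta<1$. For $\delta\ge1$, we have $d_K^2\ge\sum_{k=2}^K1/k\to\infty$. Theorem~\ref{th:ach} now gives the lower bound on $P_\star$.

For $P_{\rm W}$, use $\mb f=(\delta,0)$ and the weights $\omega_m=N$, $\omega_j=0$ for $j<m$. The detector is then affine invariant. Appendix A applies with $\bphi=(\sqrt{c(1-c)},0)$ and $\mb e=(1,0)$, since \eqref{eq:meander} is needed only when $f_2'=0$. For $P_{\rm I}$, use the same $\mb f$, omit the estimation of $\mu$, and take $\mb e=\mb0$. This detector is also affine invariant. Let $K\to\infty$ in both cases.

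It remains to prove the upper bounds for $\delta<1$ and $\gamma_e=\gamma$.

\subsection*{2) Reduction to $\mb P$}
We use the Hunt--Stein theorem~\cite[Sec.~8.5]{lr},~\cite{bondar}. It states that, for a dominated model invariant under an amenable Lie group, any test can be replaced by an invariant test whose rejection probability lies between the original infimum and supremum on each parameter orbit.

The invertible lower-triangular group is solvable, so its product with $U(n)\times U(p)$ is amenable. This product acts on the rows and columns of $\mb Z$ and preserves $\mu$ and $\gamma_e$. The triangular orbits are indexed by $(\bPi_1,\dots,\bPi_m)$, so an invariant test is a function of $\mb P$. For $P_{\rm W}$ it suffices to average over $U(n)\times U(p)$, which preserves affine invariance. From now on $\psi=\psi(\mb P)$, and $\E_0$ refers to $\mathcal H_0$ with $\mu=1$.

\subsection*{3) A Least Favorable Signal}
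For $P_\star$, let $\varepsilon$ be the minimizer in \eqref{eq:dstar}. For the other two problems, let $\varepsilon=0$. Put $\mb f=(\delta,\varepsilon)$, so that $|\mb f|<1$, and write $\varepsilon=\lambda\delta\tan\vartheta$ with $\lambda\in[0,1]$. Using the finite-$N$ ratios, set $\theta=a\gamma/(1+a\gamma)$ and, on $[0,c]$,
\[
G(x)=(1-\lambda)\frac{(1-c)x}{c(1-x)}+\lambda\frac xc,\qquad
\tau=\Big(\frac1{1-\theta G}\Big)',\qquad R=(1-x)(1-\theta G).
\]
The function $G$ increases from $0$ to $1$ with positive derivative. So $\tau$ is smooth and positive, with integral $a\gamma$. Let $w=-R'$ on $[0,c]$ and $w=1-\theta$ on $(c,1]$. Differentiation gives
\begin{equation}\label{eq:w}
w=1+\sqrt{a/b}\,(\delta\varphi_1+\varepsilon\varphi_2),\qquad
\varphi_1=\frac{\mathbf 1_{x\le c}-c}{\sqrt{c(1-c)}},\qquad
\varphi_2=\frac{(c-2x)\mathbf 1_{x\le c}}{\sqrt{c^3/3}}.
\end{equation}
The functions $\varphi_i$ are orthonormal with mean zero. They are the limiting diagonal profiles of $\mb U^\dagger\mb F_i\mb U$.

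Let $\tilde{\mb v}$ have independent $\mathcal{CN}(0,\tau_j)$ entries, where $\tau_j=\tau(j/N)$. The prior is \eqref{eq:normal} with $\mb v=\sqrt\gamma\,\tilde{\mb v}/\|\tilde{\mb v}\|$, so $\gamma_e=\gamma$ exactly.

We compare this with the \emph{reference model} $\mb Z=\mb G+\tilde{\mb v}\hat{\mb s}^\dagger$. The vectors $\|\mb s\|\mb v$ and $\tilde{\mb v}$ have the same directional law. Given the direction, their squared lengths are gamma variables of shapes $p$ and $m$. Their respective means are $p\gamma$ and
\[
\frac{m\|\tilde{\mb v}\|^2}{\sum_j|\tilde v_j|^2/\tau_j}=p\gamma+O_P(\sqrt N).
\]
By Stirling's formula, the density $\varrho$ of the first vector relative to the second is $O_P(1)$ under the prior. So events of probability tending to one in the reference model also have this property under the prior.

In the reference model, given $\hat{\mb s}$, the columns of $\mb Z^\dagger$ are independent with covariances $\mb I+\tau_j\hat{\mb s}\hat{\mb s}^\dagger$. Let $R_j=\|\bPi_j^\perp\hat{\mb s}\|^2$. Project column $j$ by $\bPi_{j-1}^\perp$, and split the result along and orthogonally to $\bPi_{j-1}^\perp\hat{\mb s}$. This gives
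\begin{equation}\label{eq:stick}
|\xi_j|^2=R_{j-1}-R_j=R_j(1+\tau_jR_{j-1})\,|\zeta_j|^2/\Gamma_j,\qquad j\le m,
\end{equation}
with independent $\zeta_j\sim\mathcal{CN}(0,1)$ and $\Gamma_j\sim\mathrm{Gamma}(N-j)$. The remaining coordinates of $\bxi$ can be written as $\sqrt{R_m}\,\bm\zeta_{>m}/\|\bm\zeta_{>m}\|$, with further independent Gaussians. By the choice of $\mb U$, the phases of the $\xi_j$ are independent and uniform given $\tilde{\mb v}$ and all the $|\zeta_j|,\Gamma_j$. These variables are unchanged by unitaries fixing $\hat{\mb s}$, so conditioning on them preserves \eqref{eq:planted}.

Equation \eqref{eq:stick} is a linear recursion for $1/R_j$. With $B_j=\prod_{i\le j}(1+|\zeta_i|^2/\Gamma_i)^{-1}$, its solution is
\[
B_j/R_j=1+\sum_{i\le j}\tau_i(B_{i-1}-B_i).
\]
The law of large numbers gives $\max_j|B_j-(1-j/N)|=o_P(1)$. Summation by parts then gives $\max_j|R_j-R(j/N)|=o_P(1)$. Since $-R'=R(1+\tau R)/(1-x)$, we obtain
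\begin{equation}\label{eq:profile}
\max_{j\le N}\big|\,N|\xi_j|^2/|\zeta_j|^2-w(j/N)\big|=o_P(1).
\end{equation}
By \eqref{eq:w}, the vector $\mb g$ of Lemma~\ref{lem:shift} tends to $\mb f$ in probability.

The choice $\tau\equiv0$ would make $\bxi$ uniform. Dividing the transition densities in \eqref{eq:stick} by those for $\tau\equiv0$ shows that the reference density of $\bxi$ on the sphere is
\begin{equation}\label{eq:crude}
\prod_{j=1}^m\frac{(1+\tau_jR_{j-1})^{N-j}}{(1+\tau_jR_j)^{N-j+1}}\le\exp\Big(N\sum_{j\le m}\tau_j|\xi_j|^2\Big)\le e^{N\sup\tau}.
\end{equation}

\subsection*{4) A Sharp Second Moment}
\begin{lemma}\label{lem:second}
Let $L$ be the likelihood ratio of $\mb P$ under the prior. There are functions $0\le\tilde L\le L$ with $\E_0\tilde L\to1$ and $\limsup\E_0\tilde L^2\le(1-|\mb f|^2)^{-1}$.
\end{lemma}
\begin{IEEEproof}
Fix a small $\eta>0$. Choose a step function $\bar w$ with $w+\eta\le\bar w\le w+2\eta$. It takes values $\bar w_i$ on a fixed number $r$ of index blocks, whose sizes $N_i$ are proportional to $N$. Put $q_i=(1+\eta)\bar w_iN_i/N$. Let $\mathcal G$ be the event that $\varrho\le M$ and that, in every block $i$,
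\[
|\xi_j|^2\le\bar w_i|\zeta_j|^2/N\ \text{ for all }j,\qquad \sum_j|\zeta_j|^2\le(1+\eta)N_i.
\]
By \eqref{eq:profile}, a large fixed $M$ makes the prior probability of $\mathcal G$ at least $1-\eta$ for large $N$. Let $\varpi$ be the resulting sub-probability density of $\bxi$. By \eqref{eq:planted}, the corresponding density $\tilde L\le L$ is the average of $\varpi$ over the unit sphere of the range of $\mb P$.

For two independent uniform unit vectors in $\mathbb C^l$, the squared overlap $\chi=|\bxi^\dagger\bxi'|^2$ has density $(l-1)(1-\chi)^{l-2}$. A law of pairs that is invariant under common unitaries and separate phases is determined by the law of $\chi$. Comparing $l=p$ with $l=N$ gives
\begin{equation}\label{eq:second}
\E_0\tilde L^2=\frac{p-1}{N-1}\,\E[(1-\chi)^{-n};\mathcal G,\mathcal G']=\frac{p-1}{N-1}\sum_{k\ge0}\mathcal I_k,\qquad
\mathcal I_k=\frac{(n)_k}{k!}\E[\chi^k;\mathcal G,\mathcal G'].
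\end{equation}
Primes denote an independent copy, and $(n)_k$ is the rising factorial. By \eqref{eq:w},
\[
\beta:=b\int_0^1w^2=b+a|\mb f|^2<1.
\]
The average of $\chi^k$ over the phases is
\begin{equation}\label{eq:phase}
\sum_{k_1+\dots+k_N=k}\binom{k}{k_1,\dots,k_N}^2\prod_j|\xi_j\xi'_j|^{2k_j}.
\end{equation}
We bound $\mathcal I_k$ in three ranges.

\emph{Fixed $k$.} On $\mathcal G\cap\mathcal G'$, expression \eqref{eq:phase} is at most $k!\,(\Theta/N)^k$, where $\Theta=N^{-1}\sum_j\bar w(j/N)^2|\zeta_j\zeta_j'|^2$. In the reference model, $\Theta-\int\bar w^2\to0$ in every moment. The truncated pair has mass at most one and density at most $M^2$ relative to that model. Thus $\limsup\mathcal I_k\le(\beta+O(\eta))^k$.

\emph{Large $k$.} By \eqref{eq:crude}, $\varpi\le Me^{N\sup\tau}$. For a uniform vector, $\E\chi^k=k!/(N)_k$. Hence
\[
\mathcal I_k\le Me^{N\sup\tau}\frac{(n)_k}{(N)_k}=Me^{N\sup\tau}\frac{(n)_p}{(n+k)_p}\le Me^{N\sup\tau}(N/k)^p .
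\]
There is therefore a constant $A_0$, independent of $\eta$, such that $\sum_{k>A_0N}\mathcal I_k\to0$.

\emph{The range $1\le k\le A_0N$.} Expression \eqref{eq:phase} increases with each modulus. We may therefore replace $|\xi_j|$ by $\sqrt{\bar w_i/N}\,|\zeta_j|$, pass to the reference model at the cost $M^2$, and keep only the constraints on block norms. Given these norms, the Gaussian blocks have independent uniform directions. Their squared norms are at most $q_i$, so
\begin{equation}\label{eq:blocks}
\mathcal I_k\le M^2(n)_k\sum_{k_1+\dots+k_r=k}\binom{k}{k_1,\dots,k_r}\prod_{i=1}^r\frac{q_i^{2k_i}}{(N_i)_{k_i}} .
\end{equation}
Put $\pi_i=k_i/k$, omitting zero entries. The multinomial coefficient is at most $\prod_i\pi_i^{-k_i}$, and $\ln(N_i)_{k_i}\ge\pi_i\int_0^k\ln(N_i-1+\pi_iu)\,du$. The logarithm of a summand is thus at most
\[
-\int_0^k\ln\prod_i\Big(\frac{\pi_i(N_i-1)}{q_i^2}+u\frac{\pi_i^2}{q_i^2}\Big)^{\pi_i}du .
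\]
Let $\nu^{-1}=\sum_iq_i^2/(N_i-1)$ and $\sigma=\sum_iq_i$. Superadditivity of the geometric mean, followed by the geometric--harmonic mean inequality, bounds the product below by $\nu+u/\sigma^2$. Also $\ln(n)_k\le\int_0^k\ln(n+u)\,du$. Consequently,
\[
\mathcal I_k\le M^2(k+1)^r\exp\int_0^k\ln\frac{n+u}{\nu+u/\sigma^2}\,du .
\]
For large $N$, we have $n/\nu=\beta+O(\eta)$ and $\sigma=1+O(\eta)$. If $\eta$ is small, the fraction is bounded by a constant less than one throughout $0\le u\le A_0N$. This gives a summable bound that does not depend on $N$.

Combining the three ranges in \eqref{eq:second} yields
\[
\limsup\E_0\tilde L^2\le\frac{a}{1-\beta}+O(\eta)=\frac1{1-|\mb f|^2}+O(\eta).
\]
Now let $\eta\to0$ sufficiently slowly with $N$.
\end{IEEEproof}

\subsection*{5) The Neyman--Pearson Bound}
Let $W=\sum_{k\le K}C_k(\mb f)/k$ and $s_K^2=\Lambda_K(|\mb f|^2)$. By (F3), Lemma~\ref{lem:shift} and $\mb g\to\mb f$, the limit law of $W$ is $\mathcal N(0,s_K^2)$ under the null and $\mathcal N(s_K^2,s_K^2)$ under the prior. Put $\hat L=\min(e^{W-s_K^2/2},M')$. As $N\to\infty$ and then $M'\to\infty$, both $\E_0\hat L^2$ and $\E_0\tilde L\hat L$ tend to $e^{s_K^2}$. Since $e^{s_K^2}\uparrow(1-|\mb f|^2)^{-1}$, Lemma~\ref{lem:second} makes $\limsup\E_0(\tilde L-\hat L)^2$ arbitrarily small. For any $\eta>0$, we can therefore fix $K$ and $M'$ with
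\begin{equation}\label{eq:L1}
\limsup\E_0|L-\hat L|\le\eta .
\end{equation}

Next consider $\mathcal H_0$ with mismatch $\mu$. Write $\mb Z=\mb L\mb U_m^\dagger$, where $\mb U_j$ denotes the first $j$ columns of an orthonormal frame and $\mb L$ is lower triangular with positive diagonal. The Jacobian is proportional to $\prod_jL_{jj}^{2(N-j)+1}$. Put
\[
\Delta_j=\det\big[\mb U_j^\dagger(\mb I-\mb P_0+\mu^{-1}\mb P_0)\mb U_j\big],\qquad\Delta_0=1.
\]
Integrating out row $j$ of $\mb L$ gives a constant times $\Delta_{j-1}^{-1}(\Delta_j/\Delta_{j-1})^{-(N-j+1)}$. The likelihood ratio of $(\bPi_1,\dots,\bPi_m)$ relative to $\mu=1$ is therefore
\[
\ell=\mu^{-pm}\prod_j\Delta_j^{-\omega_j}=e^{J(1)-J(\mu)}.
\]
An affine-invariant test sees only $\bPi_m$. Writing $\mb Z=\mb B\mb U_m^\dagger$ and integrating over all $\mb B$, with Jacobian $|\det\mb B|^{2(N-m)}$, gives its likelihood ratio $\mu^{-pm}\Delta_m^{-N}$. This is $e^{J(1)-J(\mu)}$ with the affine-invariant weights of part~1. For $P_{\rm W}$ we use those weights and their $\bphi$ and $\mb e$.

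Choose $\sqrt{ab}\ln\mu=t_0/N$, where $t_0=\mb f\cdot\bphi/|\bphi|^2>0$, and put $V=t_0S$. By \eqref{eq:score}, \eqref{eq:der} and Lemma~\ref{lem:scale},
\[
\ln\ell=V-\tfrac12(\mb f\cdot\mb e)^2+o_P(1).
\]
For $P_{\rm I}$, take $\ell=1$, $V=0$ and $\mb e=\mb0$. In each case $\E_0\psi\ell\le\alpha$. So, for every $\kappa>0$,
\[
\E_0\psi L\le\kappa\alpha+\E_0(\hat L-\kappa\ell)_++\E_0|L-\hat L| .
\]
By (F3), $(W,V)$ converges to a centered Gaussian pair $(W_\infty,V_\infty)$ with $\Var V_\infty=\operatorname{Cov}(W_\infty,V_\infty)=(\mb f\cdot\mb e)^2$. The positive part above is bounded, so \eqref{eq:L1} gives
\[
\limsup\E_0\psi L\le\eta+\kappa\alpha+\E\big(e^{W_\infty-\Var W_\infty/2}-\kappa e^{V_\infty-\Var V_\infty/2}\big)_+ .
\]
The infimum over $\kappa$ of the last two terms is the Neyman--Pearson power between two Gaussian shifts. Their squared distance is
\[
\Var(W_\infty-V_\infty)=s_K^2-(\mb f\cdot\mb e)^2\le-\ln(1-|\mb f|^2)-(\mb f\cdot\mb e)^2 .
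\]
The right side is $d_{\rm I}^2$, $d_\star^2$ or $d_{\rm W}^2$, according to the problem. The worst-case power is at most the prior average $\E_0\psi L$. Letting $\eta\to0$ completes the proof.\hfill$\blacksquare$

\section*{Appendix C (Proof of Theorem~\ref{th:ns})}
The CFAR claim follows from Lemma~\ref{lem:cfar}. That lemma also reduces the model to \eqref{eq:normal}, with $\|\mb v\|=1$ and independent $s_{n+k}\sim\mathcal{CN}(0,\gamma_k)$. Condition \eqref{eq:spread} gives $\|\mb s\|^2/\sum_k\gamma_k\to1$ and $\|\hat{\mb s}\|_\infty\to0$ in probability. The analysis of $T^\circ$ in Appendix A therefore applies. It suffices to find deterministic numbers $r_N$ such that, under both hypotheses,
\begin{equation}\label{eq:goal}
T_K^\sharp=T^\circ+r_N+o_P(1).
\end{equation}
The threshold then absorbs $r_N$. The matching minimax upper bound follows from Theorem~\ref{th:main}, because for large $N$ both hypotheses contain their counterparts in \eqref{eq:model}.

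\subsection*{1) Estimates under $\mathcal H_0$}
Let $\dg$ denote the diagonal part of a matrix. For $W\in\{S,T^\circ\}$, equation \eqref{eq:dPi} gives $\partial_{\mb E}W=\tr(\mb E\mb M_W)$ for a traceless word $\mb M_W$. Its mean commutes with $U(n)\times U(p)$, and so equals $N^{-1}\E[\partial_{\mb A}W]\,\mb A$. Each entry has variance $O(1/N)$ by (F1). With \eqref{eq:meander}, we get
\begin{equation}\label{eq:grad}
\E\|\dg\mb M_{T^\circ}\|_F^2=O(1),\qquad \E\big\|\dg\mb M_S-|\bphi|^2\mb A\big\|_F^2=O(1).
\end{equation}
Define the traceless diagonal matrix
\[
\mb E^\circ=-\frac{\dg\bPi_m-c\mb I}{c(1-c)}.
\]
By (F1), the largest entry of $\bPi_m-c\mb I$ is $O_P(\sqrt{\ln N/N})$, and
\begin{equation}\label{eq:E0}
\E\|\mb E^\circ\|_F^2=O(1),\qquad\|\mb E^\circ\|=o_P(1),\qquad\tr\mb A\mb E^\circ=O_P(1).
\end{equation}

Identify diagonal matrices with vectors in $\mathbb R^N$. At zero, $\Omega$ has gradient $\dg\bPi_m-c\mb I$ and Hessian $\mb H=\dg\bPi_m-\bPi_m\circ\overline{\bPi}_m$, where $\circ$ is the entrywise product. We claim that
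\begin{equation}\label{eq:hess}
\big\|\mb H-c(1-c)(\mb I-\mb1\mb1^{\sf T}/N)\big\|=o_P(1).
\end{equation}
The subtracted matrix equals $(1-N^{-2})\E\mb H$. Put $\bm\Xi=\mb H-\E\mb H$ and fix $\eta>0$. Suppose that $\|\mb u\|_2,\|\mb u'\|_2\le1$ and $\|\mb u\|_\infty\le\eta$. Then
\[
\mb u^{\sf T}\mb H\mb u'=\tr\big[\operatorname{diag}(\mb u)\bPi_m^\perp\operatorname{diag}(\mb u')\bPi_m\big]
\]
is $O(\eta)$-Lipschitz in $\mb U$. Each of the two symmetric convex sets of vectors has a $\frac12$-net, in its own norm, of size at most $5^N$. By (F1) and a union bound, $\|\bm\Xi\mb u\|_2\le C\eta$ for all such $\mb u$, with probability tending to one.

Every unit vector is the sum of such a $\mb u$ and a vector of $\ell_1$-norm at most $1/\eta$. By the entry bound above, all columns of $\bm\Xi$ have norm $O_P(\ln N/\sqrt N)$, uniformly. So $\|\bm\Xi\|\le C\eta+o_P(1)$, which proves \eqref{eq:hess}.

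Finally, define
\[
\mathcal R=\tr(\mb E^\circ\mb M_{T^\circ})+\tfrac12\,\partial_{\mb E}^2T^\circ\big|_{\mb E=\mb E^\circ}.
\]
The second term is a combination, with bounded total coefficient, of traces $\tr(\mb E^\circ\mb W_1\mb E^\circ\mb W_2)$ in which $\mb W_1,\mb W_2$ are words. Words and $\mb E^\circ$ are bounded and $O(1)$-Lipschitz in $\mb U$. Hence
\[
\|\nabla_{\mb U}\mathcal R\|\le C\big(\|\dg\mb M_{T^\circ}\|_F+\|\mb E^\circ\|_F\big).
\]
By (F1), \eqref{eq:grad} and \eqref{eq:E0}, $\Var\mathcal R=O(1/N)$. Thus $\mathcal R=r_N+o_P(1)$ with $r_N=\E_0\mathcal R$.

\subsection*{2) Transfer to $\mathcal H_1$}
Condition on $\mb s$ and use the coupling \eqref{eq:couple}. For any word, the difference $\bm\Delta$ between its values at $\mb U$ and $\mb U^0$ has $\|\bm\Delta\|_*=O(1)$. Its law is invariant under conjugation by the subgroup of $U(n)\times U(p)$ that fixes $\hat{\mb s}$. A Haar element $\mb V$ of this subgroup satisfies
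\[
\E\|\mb V\mb u\|_\infty\le\|\hat{\mb s}\|_\infty+C\sqrt{\ln N/N}
\]
for every unit vector $\mb u$. For unit vectors $\mb u,\mb z$, we also have $\|\dg(\mb u\mb z^\dagger)\|_F\le\|\mb u\|_\infty$ and $\|(\mb u\mb z^\dagger)\circ\mb B\|\le\|\mb u\|_\infty\|\mb B\|$. Conjugate $\bm\Delta$ by an independent $\mb V$ and apply these bounds to its singular value decomposition. This yields
\[
\|\dg\bm\Delta\|_F=o_P(1),\qquad\sup_{\|\mb B\|\le1}\|\bm\Delta\circ\mb B\|=o_P(1).
\]

It follows that $\dg\mb M_S$, $\dg\mb M_{T^\circ}$ and $\mb E^\circ$ change by $o_P(1)$ in Frobenius norm, and that $\mb H$ changes by $o_P(1)$ in operator norm. The quantity $\tr\mb A\mb E^\circ$ is the trace of a word and changes by $O(1)$. So \eqref{eq:grad}--\eqref{eq:hess} hold under $\mathcal H_1$ as bounds in probability. Moreover,
\[
|\tr(\mb E^\circ\bm\Delta\mb E^\circ\mb W_2)|\le C\|\mb E^\circ\|^2=o_P(1).
\]
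Therefore $\mathcal R=r_N+o_P(1)$ under $\mathcal H_1$ as well.

\subsection*{3) Expansion of the Normalization}
Since $\partial_{\mb E}\Omega=\tr\mb E(\bPi_m-c\mb I)$, the bounds \eqref{eq:der} also hold for $\Omega$. By \eqref{eq:E0} and \eqref{eq:hess}, the gradient of $\Omega$ at $\mb E^\circ$ has norm $o_P(1)$. With probability tending to one, its Hessian on traceless matrices is at least $c(1-c)/2$ throughout a small fixed Frobenius ball about $\mb E^\circ$. Convexity gives $\|\widehat{\mb E}-\mb E^\circ\|_F=o_P(1)$.

In particular, $\tr\mb A\widehat{\mb E}=o_P(\sqrt N)$. Taylor's formula with \eqref{eq:grad} and \eqref{eq:der} then gives $S[\widehat{\mb E}]=o_P(\sqrt N)$. By Lemma~\ref{lem:scale} and \eqref{eq:der},
\[
\partial_{\mb A}S[\widehat{\mb E}-t\mb A]=N|\bphi|^2+O_P(\sqrt N)\quad\text{uniformly for }|t|\le N^{-1/2}.
\]
So the root of $S[\widehat{\mb E}-t\mb A]=0$ is $t^\sharp=o_P(N^{-1/2})$. The total scaling $\mb E^\sharp=\widehat{\mb E}-t^\sharp\mb A$ therefore satisfies $\|\mb E^\sharp-\mb E^\circ\|_F=o_P(1)$.

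Finally, $T_K^\sharp=T^\circ[\mb E^\sharp]$. Expand to second order. By \eqref{eq:der}, the remainder is $O(\|\mb E^\sharp\|\,\|\mb E^\sharp\|_F^2)=o_P(1)$. By \eqref{eq:grad} and \eqref{eq:der}, replacing $\mb E^\sharp$ with $\mb E^\circ$ in the linear and quadratic terms costs $o_P(1)$. Hence $T_K^\sharp=T^\circ+\mathcal R+o_P(1)$, which is \eqref{eq:goal}.\hfill$\blacksquare$

\end{document}
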